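# SHARP INERTIA THRESHOLDS FOR A SELF-ADAPTIVE CQ ALGORITHM WITH MULTIPLE OUTPUT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Qin proved strong convergence of a self-adaptive ball-relaxed CQ algorithm whose inertial term is negligible compared with its anchoring term. We determine how large a constant inertial parameter $\theta$ can be. Suppose that the step-size factors satisfy $\delta_1\le\delta_2=\delta$ and that the strongly convex constraint functions are bounded on bounded sets. Then the threshold for guaranteed strong convergence is $\theta(1+\theta)=(1-\delta)(1-\theta)^2$. For problems with output constraints only, it is $\delta\theta(1+\theta)=(1-\delta)(1-\theta)^2$ with ball relaxations, but $\theta+\delta=1$ with exact projections. In particular, the threshold of the anchored method of remotest projections is $1/2$, and ball relaxation lowers it to the classical value $1/3$. Above each threshold we construct finite-dimensional examples in which, for suitable initial data and all sufficiently small anchor weights, the iterates stay away from the solution set. The equality cases are left open.

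**Keywords.** Ball-relaxation; CQ algorithm; Inertial parameter; Remotest projection; Split feasibility problem with multiple output sets.

## 1. INTRODUCTION

Let $H,H_1,\dots,H_r$ be real Hilbert spaces, let $A_j:H\to H_j$ be bounded linear operators, and let $C_i\subset H$ and $Q_j\subset H_j$ be closed convex sets. The split feasibility problem with multiple output sets asks for a point of
$$\Omega=\{x\in H:\ x\in C_i\ (i=1,\dots,t),\quad A_jx\in Q_j\ (j=1,\dots,r)\}. \tag{1.1}$$
We assume that $\Omega\ne\emptyset$. The case $t=r=1$ goes back to Censor and Elfving [5], and Byrne's CQ algorithm [4] is the standard method for it. Reich, Truong and Mai [16] studied the case $t=1$.

Projections onto sublevel sets can be expensive, so Yang [18] replaced these sets by half-spaces. For a $\nu$-strongly convex function $c$, Yu, Zhan and Wang [19] replaced $\{c\le0\}$ by the ball
$$B(c,x)=\Big\{y:\ c(x)+\langle\xi,y-x\rangle+\frac\nu2\|y-x\|^2\le0\Big\},\qquad \xi\in\partial c(x), \tag{1.2}$$
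which contains it.

Zhang and Qin [20, Algorithm 3.1] combined these balls with the step-size of Ma and Liu [10], a rule that selects the most distant ball, an anchor with weights $\alpha_n$, and inertial parameters $\theta_n$. Their strong convergence theorem assumes that
$$\theta_n\|x_n-x_{n-1}\|/\alpha_n\to0. \tag{1.3}$$
This makes the inertial term a negligible perturbation. It is natural to ask for which constants $\theta_n\equiv\theta$ condition (1.3) can be dropped.

The classical bound for non-vanishing inertia is $\theta<1/3$, due to Alvarez and Attouch [1]. More generally, for steps $T$ with $\|Tx-z\|^2\le\|x-z\|^2-\rho\|Tx-x\|^2$ at all solutions $z$, the known sufficient condition for weak convergence is
$$\theta(1+\theta)<\rho(1-\theta)^2; \tag{1.4}$$
see [2, 11, 12]. Cortild and Peypouquet [6] tested the tightness of such conditions on planar rotations. An anchored scheme with non-vanishing inertia was studied in [17]. Condition (1.4) uses neither strong convexity nor the choice of the most distant set, so either feature might allow more inertia.

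In this paper, we show that strong convexity does not, and that the choice of the most distant set does when the projections are exact. Let $\delta_1\le\delta_2=\delta$ be the step-size factors of the algorithm. We obtain three thresholds.

1. With ball relaxations, the threshold is given by (1.4) with $\rho=1-\delta$. Above it, the algorithm can fail from an open set of starting points.
2. With ball relaxations and output constraints only, it is given by (1.4) with $\rho=(1-\delta)/\delta$.
3. With exact projections and output constraints only, the range of convergence is $\theta+\delta<1$, which is strictly larger. Convergence in this range persists with one input set under a balance condition on the step-sizes.

Below a threshold, the iterates converge strongly for all problems of the class and all admissible data. In the first two cases, the constraint functions are assumed to be bounded on bounded sets. Above a threshold, convergence fails for a suitable problem and suitable initial data whenever the anchor weights are small enough. The third case includes the anchored inertial form of the method of remotest projections, known for half-spaces as Motzkin's method [13]. Its threshold is $1/2$. We know of no earlier problem-independent range beyond $1/3$ for this method.

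Two ideas come from the theory of the heavy-ball method. The auxiliary sequence $p_n$ and the telescoping of function values follow Ghadimi, Feyzmahdavian and Johansson [7], whose step-size bound for smooth functions is analogous to $\delta<1-\theta$; see also [14] for Polyak step-sizes. Counterexamples built from symmetric cycles were used by Goujaud, Taylor and Dieuleveut [8].

Section 2 collects the lemmas. Section 3 contains the algorithm and the convergence theorems. Section 4 gives the examples that show their sharpness.

## 2. PRELIMINARIES

We write $P_C$ for the metric projection onto $C$. Throughout, $\theta\in(0,1)$, $\kappa=1/(1-\theta)$, and
$$\alpha_n\in(0,1),\qquad \alpha_n\to0,\qquad \sum_n\alpha_n=\infty. \tag{2.1}$$

**Lemma 2.1.** [3] *Let $C$ be closed and convex, $x\in H$ and $z\in C$. Then $\langle x-P_Cx,P_Cx-z\rangle\ge0$. Equivalently, $\langle x-P_Cx,x-z\rangle\ge\|x-P_Cx\|^2$.*

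**Lemma 2.2.** [15] *Let $\Phi_n\ge1$ and $\Psi_n\ge0$, with $\sum(\Phi_n-1)<\infty$ and $\sum\Psi_n<\infty$. Every nonnegative sequence with $\varphi_{n+1}\le\Phi_n\varphi_n+\Psi_n$ converges.*

The next statement is a special case of a lemma of He and Yang.

**Lemma 2.3.** [9] *Let $E_n,D_n\ge0$, let $\{\ell_n\}$ be bounded, and suppose that $E_{n+1}\le(1-\alpha_n)E_n-D_n+\alpha_n\ell_n$ for large $n$. If $\limsup_i\ell_{n_i}\le0$ whenever $D_{n_i}\to0$, then $E_n\to0$.*

Consider any recursion $x_{n+1}=\alpha_nu+(1-\alpha_n)y_n$. Put $x^*=P_\Omega u$ and
$$v_n=x_n-x_{n-1},\quad \omega_n=x_n+\theta v_n,\quad g_n=\omega_n-y_n,\quad h_n=\alpha_n(u-y_n),\quad p_n=x_n+\theta\kappa v_n.$$
Then $x_{n+1}=y_n+h_n$, and
$$v_{n+1}=\theta v_n-g_n+h_n,\qquad p_{n+1}=p_n-\kappa g_n+\kappa h_n,\qquad p_n=\omega_n+\theta^2\kappa v_n. \tag{2.2}$$
Finally, let
$$G_n=\|p_n-\kappa g_n-x^*\|^2-\|p_n-x^*\|^2 .$$

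**Lemma 2.4.** *Suppose that there are numbers $e_n,\Gamma_n\ge0$ and constants $c,M>0$ with the following properties.*

(A) *For large $n$, $\ G_n+e_{n+1}-e_n\le-c(\|g_n\|^2+\Gamma_n^2+e_n)+M\|h_n\|^2$.*

(B) *If $x_{n_i}\rightharpoonup x$, $v_{n_i}\to0$ and $\Gamma_{n_i}\to0$, then $x\in\Omega$.*

*Then $x_n\to x^*$.*

*Proof.* Translate so that $x^*=0$, and set
$$E_n=\|p_n\|^2+e_n+\frac{c}{4\kappa}\|v_n\|^2,\qquad D_n=\|g_n\|^2+\|v_n\|^2+\Gamma_n^2+e_n.$$
By convexity, $\|v_{n+1}\|^2\le\theta\|v_n\|^2+2\kappa(\|g_n\|^2+\|h_n\|^2)$. Together with (A) and (2.2), this gives constants $c',M_1>0$ such that, for large $n$,
$$E_{n+1}\le E_n-c'D_n+2\kappa\langle h_n,p_n-\kappa g_n\rangle+M_1\|h_n\|^2.$$
Since $y_n=p_n-\theta^2\kappa v_n-g_n$, there is $M_2$ with
$$\begin{aligned}\langle h_n,p_n-\kappa g_n\rangle&\le\alpha_n\big(\langle u,p_n\rangle-\|p_n\|^2\big)+M_2\alpha_n\big(\sqrt{D_n}\,(1+\|p_n\|)+D_n\big),\\ \|h_n\|^2&\le M_2\alpha_n^2(1+\|p_n\|^2+D_n).\end{aligned}$$
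Young's inequality bounds $2\kappa M_2\alpha_n\sqrt{D_n}(1+\|p_n\|)$ by $\frac{c'}4D_n+M_3\alpha_n^2(1+\|p_n\|^2)$. As $\alpha_n\to0$ and $\kappa>1$, we obtain, for large $n$,
$$E_{n+1}\le E_n-\tfrac{c'}2D_n-\alpha_n\|p_n\|^2+\alpha_n\ell_n,\qquad \ell_n=2\kappa\langle u,p_n\rangle+M_4\alpha_n .$$
Also, $E_n-\|p_n\|^2$ is at most a constant multiple of $D_n$. Hence, for large $n$,
$$E_{n+1}\le(1-\alpha_n)E_n-\tfrac{c'}4D_n+\alpha_n\ell_n .$$

Since $\ell_n\le E_n/2+M_5$, we have $E_{n+1}\le\max\{E_n,2M_5\}$. Thus $\{E_n\}$, $\{x_n\}$ and $\{\ell_n\}$ are bounded. If $D_{n_i}\to0$, then $p_{n_i}-x_{n_i}\to0$, and by (B) all weak cluster points of $\{p_{n_i}\}$ lie in $\Omega$. Lemma 2.1 then gives $\limsup\ell_{n_i}\le0$. By Lemma 2.3, $E_n\to0$, and so $x_n\to0$. □

The last two lemmas are used for the examples. Let $U$ be an orthogonal map of $\mathbb R^d$, let $w\in\mathbb R^d$, and put
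$$\bar\omega=(1+\theta)U^{-1}w-\theta U^{-2}w .$$
For a map $T$ that is $C^1$ near $\bar\omega$ and satisfies $T\bar\omega=w$, consider
$$x_{n+1}=(1-\alpha_n)\,U^{n+1}T\big(U^{-(n+1)}\omega_n\big),\qquad n\ge1, \tag{2.3}$$
and the linear map
$$\mathcal M(\xi,\xi')=\Big(T'(\bar\omega)\big[(1+\theta)U^{-1}\xi-\theta U^{-2}\xi'\big],\ \xi\Big).$$
We call $\mathcal M$ hyperbolic if it has no eigenvalue of modulus one.

**Lemma 2.5.** *Let $\mathcal M$ be hyperbolic and let $\varepsilon>0$. There is $\bar\alpha>0$ such that, whenever $\sup\alpha_n\le\bar\alpha$, recursion (2.3) has a solution with $\|x_n-U^nw\|\le\varepsilon$ for all $n\ge0$. If $\mathcal M$ has spectral radius less than one, then every $(x_0,x_1)$ near $(w,Uw)$ gives such a solution.*

*Proof.* We use the Lyapunov–Perron argument. In terms of $Z_n=(U^{-n}x_n-w,\ U^{1-n}x_{n-1}-w)$, recursion (2.3) reads
$$Z_{n+1}=\mathcal MZ_n+R_n(Z_n).$$
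Here $\|R_n(0)\|\le\bar\alpha\|w\|$, and the Lipschitz constants of the $R_n$ on the $\varepsilon$-ball tend to zero uniformly as $\varepsilon,\bar\alpha\to0$.

Let $\Pi_s$ and $\Pi_u$ be the stable and unstable spectral projections of $\mathcal M$. Decrease $\varepsilon$ if necessary, and then take $\bar\alpha$ and $\|Z\|$ small. The map
$$(Z_n)_n\mapsto\Big(\mathcal M^{n-1}\Pi_sZ+\sum_{j=1}^{n-1}\mathcal M^{n-1-j}\Pi_sR_j(Z_j)-\sum_{j\ge n}\mathcal M^{n-1-j}\Pi_uR_j(Z_j)\Big)_n$$
is a contraction of the $\varepsilon$-ball of $\ell^\infty$, because the operator norms in the sums decay geometrically. Its fixed point solves the recursion. If $\Pi_u=0$, then $Z_1=Z$. □

**Lemma 2.6.** *Let $\delta\in(0,1)$, and let $a\in\mathbb R^d$ satisfy*
$$\langle a,\bar\omega\rangle>\|a\|^2/(2\delta). \tag{2.4}$$
*Let $B_R$ be the ball of radius $R$ that has outer normal $a$ at the boundary point $\bar\omega-a/(2\delta)$, and let $T_R=I-2\delta(I-P_{B_R})$.*

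(1) *We have $T_R\bar\omega=\bar\omega-a$, and $0\in\operatorname{int}B_R$ for large $R$.*

(2) *Suppose that $a=\bar\omega-w$, and put $\chi_l=\langle a,U^{-l}a\rangle/\|a\|^2$. If*
$$\mu^2-(1-2\delta)\big((1+\theta)\chi_1\mu-\theta\chi_2\big) \tag{2.5}$$
*does not vanish at $\mu=\pm1$, then the map $\mathcal M$ of $T_R$ is hyperbolic for all but finitely many $R$.*

*Proof.* (1) We have $P_{B_R}\bar\omega=\bar\omega-a/(2\delta)$. The interiors of the balls $B_R$ increase to an open half-space, which contains $0$ by (2.4).

(2) Let $\Pi$ be the orthogonal projection onto $\mathbb Ra$, and let $d_0=\|a\|/(2\delta)$. Then
$$(I-P_{B_R})'(\bar\omega)=\Pi+\frac{d_0}{R+d_0}(I-\Pi). \tag{2.6}$$
So $T_R'(\bar\omega)=(1-2\delta)\Pi+\gamma(I-\Pi)$, where $\gamma$ is an injective function of $R$. Regard $\mathcal M=\mathcal M_\gamma$ as an affine function of $\gamma\in\mathbb R$.

The nonzero eigenvalues of $\mathcal M_0$ are roots of (2.5). These roots differ from $\pm1$, and their product has modulus less than one. Hence the polynomial $\det(I-\mathcal M_\gamma\otimes\mathcal M_\gamma)$ is nonzero at $\gamma=0$, and so it has finitely many zeros. It vanishes whenever $\mathcal M_\gamma$ has an eigenvalue $\mu$ with $\mu\bar\mu=1$. □

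## 3. THE ALGORITHM AND ITS CONVERGENCE

We consider two versions of the algorithm.

- In the *relaxed version*, $C_i=\{c_i\le0\}$ and $Q_j=\{q_j\le0\}$, where $c_i$ and $q_j$ are strongly convex and bounded on bounded sets. Their subdifferentials are then bounded on bounded sets, a property also used in [20]. We put $C_{i,n}=B(c_i,x_n)$ and $Q_{j,n}=B(q_j,A_jx_n)$.
- In the *exact version*, the sets are arbitrary closed convex sets, $C_{i,n}=C_i$ and $Q_{j,n}=Q_j$.

The two versions agree for balls described by functions $\|x-o\|^2-R^2$ with modulus $\nu=2$. In either version, *output constraints only* means that $t=1$ and $C_{1,n}=C_1=H$. Every problem (1.1) can be written in this form by listing its input sets as output sets with $A_j=I$.

**Algorithm 3.1.** ([20, Algorithm 3.1] with $\theta_n\equiv\theta$.)

*Step 0.* Fix $\delta_1,\delta_2\in(0,1)$, $\tau_1,\lambda_1>0$, $x_0,x_1,u\in H$, weights as in (2.1), and pairs $(\Phi_n,\Psi_n)$ and $(\overline\Phi_n,\overline\Psi_n)$ as in Lemma 2.2. Repeat Steps 1–4 for $n=1,2,\dots$.

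*Step 1.* Put $\omega_n=x_n+\theta(x_n-x_{n-1})$.

*Step 2.* Put
$$d_{1,n}=\max_i\operatorname{dist}(\omega_n,C_{i,n}),\quad d_{2,n}=\max_j\operatorname{dist}(A_j\omega_n,Q_{j,n}),\quad \Gamma_n=\max\{d_{1,n},d_{2,n}\}.$$
Choose convex weights $(\pi_{i,n})_i$ and $(\beta_{j,n})_j$ supported on the respective maximizing indices.

*Step 3.* If $d_{1,n}\ge d_{2,n}$, take the *input step*
$$s_n=\sum_i\pi_{i,n}(I-P_{C_{i,n}})\omega_n,\quad z_n=\omega_n-\tau_ns_n,\quad \tau_{n+1}=\min\Big\{\frac{2\delta_1\Gamma_n^2}{\|s_n\|^2},\Phi_n\tau_n+\Psi_n\Big\}.$$
Otherwise, take the *output step*
$$s_n=\sum_j\beta_{j,n}A_j^*(I-P_{Q_{j,n}})A_j\omega_n,\quad z_n=\omega_n-\lambda_ns_n,\quad \lambda_{n+1}=\min\Big\{\frac{2\delta_2\Gamma_n^2}{\|s_n\|^2},\overline\Phi_n\lambda_n+\overline\Psi_n\Big\}.$$
A quotient with $s_n=0$ is read as $+\infty$. The unused step-size is kept unchanged.

*Step 4.* Put $y_n=\sum_i\pi_{i,n}P_{C_{i,n}}z_n$ and $x_{n+1}=\alpha_nu+(1-\alpha_n)y_n$.

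All arguments below also apply if the unused step-size is updated by its own formula. We keep the notation of Section 2 and write
$$a_n=\omega_n-z_n,\qquad b_n=z_n-y_n,\qquad g_n=a_n+b_n.$$
The following estimates are essentially those of [20].

**Proposition 3.2.** *The limits $\tau=\lim\tau_n$ and $\lambda=\lim\lambda_n$ exist and are positive. Let $(\sigma_n,\delta_{(n)})$ be $(\tau_n,\delta_1)$ at an input step and $(\lambda_n,\delta_2)$ at an output step. Then*
$$\langle a_n,\omega_n-x^*\rangle\ge\sigma_n\Gamma_n^2,\qquad \|a_n\|^2\le2\big(\delta_{(n)}+o(1)\big)\sigma_n\Gamma_n^2. \tag{3.1}$$

*Proof.* Since $\|s_n\|\le\max\{1,\|A_1\|,\dots,\|A_r\|\}\,\Gamma_n$, the quotients in Step 3 have a positive lower bound. By induction, so do $\tau_n$ and $\lambda_n$. They converge by Lemma 2.2. The first inequality follows from Lemma 2.1, because $x^*\in C_{i,n}$ and $A_jx^*\in Q_{j,n}$. At an input step, $\|a_n\|^2\le2\delta_1(\tau_n/\tau_{n+1})\tau_n\Gamma_n^2$, and $\tau_n/\tau_{n+1}\to1$. Output steps are treated in the same way. □

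**Theorem 3.3.** *Consider the relaxed version. Let $\rho=1-\max\{\delta_1,\delta_2\}$ in general, and let $\rho=(1-\delta_2)/\delta_2$ if there are output constraints only. If $\theta(1+\theta)<\rho(1-\theta)^2$, then $x_n\to P_\Omega u$ strongly.*

*Proof.* Choose $\rho'\in(0,\rho)$ with $\theta(1+\theta)<\rho'(1-\theta)^2$. We claim that, for some $c>0$ and all large $n$,
$$2\langle g_n,\omega_n-x^*\rangle\ge(1+\rho')\|g_n\|^2+c\,\Gamma_n^2. \tag{3.2}$$

*Case 1. Output constraints only.* Here $g_n=a_n$, and an input step occurs only if $\Gamma_n=0$. Since $(1+\rho')\delta_2<1$, (3.2) follows from (3.1).

*Case 2. The general problem.* Put $\delta'=1-\rho'>\max\{\delta_1,\delta_2\}$. By (3.1), $2\langle a_n,\omega_n-x^*\rangle\ge\|a_n\|^2/\delta'+c\,\Gamma_n^2$ for large $n$. Lemma 2.1 and the convexity of $\|\cdot\|^2$ give $\langle b_n,z_n-x^*\rangle\ge\|b_n\|^2$, that is, $\langle b_n,y_n-x^*\rangle\ge0$. Therefore
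$$2\langle g_n,\omega_n-x^*\rangle\ge\frac{\|a_n\|^2}{\delta'}+2\langle g_n-a_n,g_n\rangle+c\,\Gamma_n^2\ge(2-\delta')\|g_n\|^2+c\,\Gamma_n^2,$$
which is (3.2).

By (2.2) and (3.2),
$$G_n\le\kappa^2\Big[\big(1-(1+\rho')(1-\theta)\big)\|g_n\|^2-2\theta^2\langle g_n,v_n\rangle\Big]-\kappa c\,\Gamma_n^2 .$$
Expanding the squares verifies the identity
$$\begin{aligned}&\big(1-(1+\rho')(1-\theta)\big)\|g\|^2-2\theta^2\langle g,v\rangle+\theta^2\big(\|\theta v-g\|^2-\|v\|^2\big)\\&\qquad=-\theta^2(1-\theta^2)\|v+\kappa g\|^2-\kappa\big[\rho'(1-\theta)^2-\theta(1+\theta)\big]\|g\|^2 .\end{aligned}$$
The right side is at most $-c'(\|g\|^2+\|v\|^2)$ for some $c'>0$. Moreover,
$$\|v_{n+1}\|^2\le(1+\varepsilon)\|\theta v_n-g_n\|^2+(1+1/\varepsilon)\|h_n\|^2 .$$
For small $\varepsilon>0$, these estimates give condition (A) with $e_n=\kappa^2\theta^2\|v_n\|^2$.

If $\xi_{i,n}$ is the subgradient that defines $C_{i,n}$, then (1.2) gives
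$$c_i(x_n)\le\|\xi_{i,n}\|\operatorname{dist}(x_n,C_{i,n})\le\|\xi_{i,n}\|(\Gamma_n+\|v_n\|).$$
The analogous bound for $q_j(A_jx_n)$ has the factor $\Gamma_n+\|A_j\|\|v_n\|$. The subgradients are bounded on bounded sets, and the functions are weakly lower semicontinuous. Hence (B) holds, and Lemma 2.4 applies. □

With exact projections, choosing the most distant set makes every output step a subgradient step for one fixed convex function. This allows us to go beyond (1.4).

**Theorem 3.4.** *Consider the exact version with $t=1$. Assume that either $C_1=H$ or the limiting step-sizes satisfy $\lambda\le2\tau(2-\tau)$. If $\theta+\delta_2<1$, then $x_n\to P_\Omega u$ strongly.*

*Proof.* Define
$$f(x)=\frac12\max_j\operatorname{dist}(A_jx,Q_j)^2,\qquad F_n=f(x_{n-1}),\qquad \Delta_n=\frac{f(\omega_n)-F_n}{1+\theta}.$$
The function $f$ is convex, and $x_n=(\omega_n+\theta x_{n-1})/(1+\theta)$. Thus
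$$F_{n+1}-F_n\le\Delta_n\le\frac{\Gamma_n^2/2-F_n}{1+\theta}. \tag{3.3}$$
Split $G_n=G_n'+G_n''$, where
$$G_n'=\kappa^2\|a_n\|^2-2\kappa\langle a_n,p_n-x^*\rangle,\qquad G_n''=-\kappa^2\|b_n\|^2-2\kappa\langle b_n,p_n-\kappa g_n-x^*\rangle .$$
For $n\ge2$, we have
$$p_n-\kappa g_n=y_n+\theta\kappa(y_n-y_{n-1}-h_{n-1}).$$
Since $y_n=P_{C_1}z_n$ and $x^*,y_{n-1}\in C_1$, Lemma 2.1 yields
$$G_n''\le-\kappa^2\|b_n\|^2+2\kappa^2\|b_n\|\|h_{n-1}\|\le-\tfrac12\kappa^2\|b_n\|^2+2\kappa^2\|h_{n-1}\|^2. \tag{3.4}$$

We claim that, for a small fixed $\varepsilon>0$, there are $c,M_0>0$ such that, for large $n$,
$$G_n'+2\kappa^2\theta^2(\lambda+\varepsilon)\Delta_n\le-c(\Gamma_n^2+F_n)+M_0\|h_{n-1}\|^2. \tag{3.5}$$

*Case 1. An output step.* The vector $s_n$ is a convex combination of gradients of the active pieces of $f$, so $s_n\in\partial f(\omega_n)$. Since $\omega_n-x_{n-1}=(1+\theta)v_n$, it follows that $\langle s_n,v_n\rangle\ge\Delta_n$. By (2.2) and (3.1), the left side of (3.5) is at most
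$$-2\kappa^2\lambda_n\big(1-\theta-\delta_2-o(1)\big)\Gamma_n^2+2\kappa^2\theta^2(\lambda+\varepsilon-\lambda_n)\Delta_n .$$
We have $\lambda+\varepsilon-\lambda_n\to\varepsilon$. Hence (3.3) gives (3.5) if $\varepsilon<\lambda(1-\theta-\delta_2)$.

*Case 2. An input step.* Now $s_n=(I-P_{C_1})\omega_n$ has norm $\Gamma_n$, and
$$p_n-x^*=(\omega_n-x^*)+\theta\kappa(\omega_n-y_{n-1}-h_{n-1}).$$
By Lemma 2.1 and $1+\theta\kappa=\kappa$,
$$\langle s_n,p_n-x^*\rangle\ge\kappa\Gamma_n^2-\theta\kappa\Gamma_n\|h_{n-1}\|.$$
So the left side of (3.5) is at most
$$-\kappa^2\Big[\tau_n(2-\tau_n)-\frac{\theta^2(\lambda+\varepsilon)}{1+\theta}\Big]\Gamma_n^2-\frac{2\kappa^2\theta^2(\lambda+\varepsilon)}{1+\theta}F_n+2\kappa^2\theta\tau_n\Gamma_n\|h_{n-1}\| .$$
If $C_1=H$, then $\Gamma_n=0$ and (3.5) follows. Otherwise, $\theta^2\lambda/(1+\theta)<\lambda/2\le\tau(2-\tau)$. The bracket then has a positive limit for small $\varepsilon$, and Young's inequality gives (3.5).

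Finally, $\|g_n\|^2\le2\|a_n\|^2+2\|b_n\|^2$, and $\|a_n\|=O(\Gamma_n)$. Hence (3.3)–(3.5) give condition (A) with
$$e_n=2\kappa^2\theta^2(\lambda+\varepsilon)F_n+(M_0+2\kappa^2+1)\|h_{n-1}\|^2 .$$
Condition (B) holds because distance functions of closed convex sets are Lipschitz and weakly lower semicontinuous. Lemma 2.4 completes the proof. □

**Remark 3.5.** The balance condition can be secured in advance. Take $\Phi_n=\overline\Phi_n=1$, $\Psi_n=\overline\Psi_n=0$, $\tau_1=1$, $\delta_1\ge1/2$ and $\lambda_1\le2$. Then $\tau=1$ and $\lambda\le2$.

## 4. SHARPNESS EXAMPLES

In this section, $\delta=\delta_2$ and $u=0$, while $\delta_1$, $\tau_1$ and the sequences $\Phi_n,\Psi_n,\overline\Phi_n,\overline\Psi_n$ are arbitrary. We say that the algorithm *fails* on a problem if there is $\bar\alpha>0$ with the following property: for every sequence (2.1) with $\sup\alpha_n\le\bar\alpha$, some starting pair $(x_0,x_1)$ gives
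$$\inf_n\operatorname{dist}(x_n,\Omega)>0.$$
This covers, for instance, $\alpha_n=1/(n+N)$ for all large $N$.

All operators will be $A_j=LI$, where $\lambda_1L^2=2\delta$. Suppose that $\lambda_n=\lambda_1$ and that an output step selects a single set $Q_{j,n}=LB$. Then
$$z_n=\omega_n-2\delta(I-P_B)\omega_n,\qquad \lambda_{n+1}=\lambda_1. \tag{4.1}$$

**Theorem 4.1.** *Suppose that one of the following holds.*

(a) *$\theta(1+\theta)>(1-\delta)(1-\theta)^2$ and $\lambda_1\le2\delta/9$.*

(b) *$\delta\theta(1+\theta)>(1-\delta)(1-\theta)^2$.*

*Then the relaxed version fails on a problem in $\mathbb R^2$ whose constraint functions are $C^\infty$, strongly convex and negative at $0$. In case (a), it fails from a nonempty open set of starting pairs. In case (b), the problem has output constraints only.*

*Proof.* We first construct a cycle of disc projections. We then choose constraint functions whose relaxations make the algorithm select these discs in order.

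*Step 1. The cycle.* Let $\rho=1-\delta$ in case (a) and $\rho=(1-\delta)/\delta$ in case (b). Identify $\mathbb R^2$ with $\mathbb C$. For a large integer $K$, put $\varphi=2\pi/K$ and $\zeta=e^{\mathrm i\varphi}$. Let $U$ be multiplication by $\zeta$, and let $w=1$. Then $\bar\omega=1+g$, where
$$\operatorname{Re}g=\tfrac12(3\theta-1)\varphi^2+O(\varphi^4),\qquad \operatorname{Im}g=-(1-\theta)\varphi+O(\varphi^3).$$
Consequently,
$$\Delta:=\operatorname{Re}g+\tfrac12(1-\rho)|g|^2=\tfrac12\big[\theta(1+\theta)-\rho(1-\theta)^2\big]\varphi^2+O(\varphi^4),$$
and the bracket is positive.

In case (b), take $a=g$. Then $\langle a,\bar\omega\rangle-|a|^2/(2\delta)=\Delta>0$. Here $\chi_l=\cos l\varphi$, so the values of (2.5) at $\pm1$ are trigonometric polynomials in $\varphi$ with constant term $1$. They are nonzero for large $K$. By Lemma 2.6, we can fix $R$ so that $B=B_R$ contains $0$ in its interior and the map $\mathcal M$ of $T=T_R$ is hyperbolic.

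In case (a), take
$$s=(1-\delta)\operatorname{Re}g-\tfrac34\Delta,\qquad a=\delta g+s,\qquad b=g-a .$$
Then $s=O(\varphi^2)$ and $\operatorname{Re}b=\frac34\Delta$. For large $K$,
$$\langle a,\bar\omega\rangle-\frac{|a|^2}{2\delta}=\frac\Delta4-\frac{s^2}{2\delta}>0.$$
Fix $R\ge1$ so that $B=B_R$ contains $0$ in its interior. Let $B'$ be the disc of radius $R'=4|b|/(5\Delta)$ that has outer normal $b$ at the boundary point $1$. Its centre has squared modulus $R'^2-\frac15$, so $0\in\operatorname{int}B'$. Put $T=P_{B'}T_R$. Then $T\bar\omega=P_{B'}(1+b)=1$.

*Step 2. Stability in case (a).* Let $N$ be the matrix (2.6), and let $e=\mathrm ib/|b|$. Then
$$T'(\bar\omega)=\gamma\,ee^{\mathsf T}(I-2\delta N),\qquad \gamma=\frac{R'}{R'+|b|}=\frac1{1+5\Delta/4}.$$
The nonzero eigenvalues of $\mathcal M$ are therefore roots of $\mu^2-X\mu+Y$, where
$$X=\gamma(1+\theta)\langle e,(I-2\delta N)(\zeta^{-1}e)\rangle,\qquad Y=\gamma\theta\langle e,(I-2\delta N)(\zeta^{-2}e)\rangle .$$
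Since $0\le N\le I$, completing the square gives $\langle e,N(e+ge)\rangle\ge-|g|^2/4$. Hence
$$X-Y=\gamma\langle e,(I-2\delta N)(e+ge)\rangle\le\gamma\big(1+\operatorname{Re}g+\tfrac\delta2|g|^2\big)=\gamma(1+\Delta)<1 .$$
As $K\to\infty$, both $a/|a|$ and $b/|b|$ tend to $-\mathrm i$, so $Ne\to0$ uniformly in $R\ge1$. Thus $X\to1+\theta$ and $Y\to\theta$. For large $K$, we have $|Y|<1$ and $|X|<1+Y$, so both roots lie in the open unit disc.

*Step 3. The constraint functions.* Put $\eta=(1-\cos\varphi)/2$. For a disc $E\in\{B,B'\}$ with centre $o_E$ and radius $R_E$, and for large $\Lambda$, define
$$\psi_E(x)=\max\Big\{|x-o_E|^2-R_E^2,\ \max_{k\not\equiv-1\ (\mathrm{mod}\ K)}\big[\,|x|^2+\Lambda(\langle x,\zeta^k\rangle-1+\eta)\big]\Big\}.$$
Each piece is $|x|^2$ plus an affine function. Thus $\psi_E$ is $2$-strongly convex, and $\psi_E(0)<0$. Wherever a single piece is active, $B(\psi_E,x)$ is exactly the zero sublevel set of that piece.

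At $\zeta^k$, the piece with index $k$ equals $1+\Lambda\eta$, and the other indexed pieces are at most $1-\Lambda\eta$. For large $\Lambda$, this has two consequences.

- For $x$ near $\zeta^{-1}$, we have $B(\psi_E,x)=E$.
- For $x$ near $\zeta^k$ with $k\not\equiv-1$, the set $B(\psi_E,x)$ is the disc with centre $-\Lambda\zeta^k/2$ and radius $\sqrt{\Lambda^2/4+\Lambda(1-\eta)}$.

As $\Lambda\to\infty$, the distance from the latter disc to the extrapolated point $(1+\theta)\zeta^k-\theta\zeta^{k-1}$ tends to $(1+2\theta)\eta=O(\varphi^2)$. In contrast, $\operatorname{dist}(\bar\omega,B)=|a|/(2\delta)$ is of order $\varphi$. So is $\operatorname{dist}(\bar\omega,B')$, because
$$\langle g,b\rangle/|b|\le\operatorname{dist}(\bar\omega,B')\le|g| .$$
We take $K$, and then $\Lambda$, so large that these distances exceed the distances to the discs of the indexed pieces.

To make $\psi_E$ smooth, convolve $\psi_E-|\cdot|^2$ with a radial mollifier of small support. This preserves convexity, the inequality $\psi_E(0)<0$, and the values near the points $\zeta^k$.

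For $j=1,\dots,K$, let $q_j(y)=\psi_B(\zeta^{-j}y/L)$, with modulus $2/L^2$. In case (a), also let $c_i(x)=\psi_{B'}(\zeta^{-i}x)$ for $i=1,\dots,K$, with modulus $2$.

*Step 4. The iterates.* Let $(x_{n-1},x_n)$ be close to $(\zeta^{n-1},\zeta^n)$. By Step 3, the unique most distant output ball is $L\zeta^{n+1}B$. In case (a), the unique most distant input ball is $\zeta^{n+1}B'$.

An output step is taken. This is clear in case (b). In case (a), $L\ge3$ and $|a|\sim\delta|g|$, so $L|a|/(2\delta)>|g|$ for large $K$. By (4.1), Algorithm 3.1 therefore coincides with (2.3) as long as the iterates stay near the cycle.

Each $\zeta^n$ violates some output constraint, since $1+\Lambda\eta>0$. Lemma 2.5 with a small $\varepsilon$ now proves all the assertions. □

The next example is built from the faces of a regular simplex. Successive corrections are almost orthogonal, and the cyclic order of the sets agrees with the choice of the most distant one.

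**Theorem 4.2.** *If $\theta+\delta>1$, then the exact version fails on a finite-dimensional problem with output constraints only, whose output sets are balls containing $0$ in their interiors.*

*Proof.* Let $K\ge5$, and let $H$ be the space of vectors $(x(j))_{j\in\mathbb Z/K\mathbb Z}$ with zero sum. Let $(Ux)(j)=x(j-1)$, and define $a\in H$ by $a(j)=\mathbf 1_{j=0}-1/K$. Then $\|a\|^2=1-1/K$, and $\langle U^ja,x\rangle=x(j)$ for $x\in H$.

For $-1\le l\le K-1$, put
$$W_l=\kappa\Big(\frac lK+\frac{\theta^{l+1}}{1-\theta^K}-\frac{K-1}{2K}-\frac{\theta\kappa}K\Big).$$
Then $W_{-1}=W_{K-1}$ and $\sum_{l=0}^{K-1}W_l=0$, so $w(-l)=W_l$ defines a point $w\in H$. The differences
$$V_l=W_l-W_{l-1}=\frac\kappa K-\frac{\theta^l}{1-\theta^K},\qquad 0\le l\le K-1,$$
satisfy $\theta V_{l-1}-V_l=\mathbf 1_{l=0}-1/K$, with indices taken modulo $K$. This says that $\bar\omega-w=a$.

The sequence $W_{-1},\dots,W_{K-1}$ is convex and has equal end values. Hence
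$$W_l\le W_{-1}=W_0+\frac1{1-\theta^K}-\frac\kappa K<W_0+1,$$
where the last inequality is equivalent to $K\theta^K<1+\theta+\dots+\theta^{K-1}$. It follows that
$$\bar\omega(0)>\bar\omega(j)\qquad\text{for all }j\ne0. \tag{4.2}$$

Put $\beta=\bar\omega(0)-\|a\|^2/(2\delta)$. As $K\to\infty$,
$$\beta\to\frac1{2(1-\theta)}-\frac1{2\delta}>0,\qquad w(1)-\beta\to\frac1{2\delta}>0 .$$
Fix $K$ so that $0<\beta<w(1)$. Then (2.4) holds. Also $\chi_1=\chi_2=-1/(K-1)$, so (2.5) is at least $1/4$ at $\mu=\pm1$. Thus both parts of Lemma 2.6 apply.

The ball $U^jB_R$ lies in the half-space $\{x:x(j)\le\beta\}$, and
$$\operatorname{dist}(\bar\omega,U^jB_R)\to\frac{\max\{\bar\omega(j)-\beta,0\}}{\|a\|}\qquad(R\to\infty).$$
By (4.2) and Lemma 2.6, we can fix $R$ so that $B_R$ is strictly the most distant of these balls from $\bar\omega$, $0\in\operatorname{int}B_R$, and $\mathcal M$ is hyperbolic.

Let $Q_j=LU^jB_R$ for $j=1,\dots,K$. If $(x_{n-1},x_n)$ is close to $(U^{n-1}w,U^nw)$, then $\omega_n$ is close to $U^{n+1}\bar\omega$, and the algorithm selects $j\equiv n+1$. By (4.1), it coincides with (2.3) for $T=T_R$. Since $w(1)>\beta$ and $\Omega$ is $U$-invariant, no point $U^nw$ lies in $\Omega$. Lemma 2.5 completes the proof. □

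**Remark 4.3.** In Theorems 4.1(b) and 4.2, replacing $C_1=H$ by a sufficiently large ball does not change the iterates. Both examples are therefore also instances of the ball-relaxed algorithm in the setting of [20].

**Example 4.4.** Take output constraints only, $A_j=I$, $\delta=1/2$, $\lambda_1=1$, $\overline\Phi_n=1$ and $\overline\Psi_n=0$, and select one maximizing index $j(n)$ at each iteration. Then Algorithm 3.1 is the anchored method of remotest projections,
$$x_{n+1}=\alpha_nu+(1-\alpha_n)P_{Q_{j(n),n}}\big(x_n+\theta(x_n-x_{n-1})\big).$$
With exact projections, it converges strongly for $\theta<1/2$ and can fail for every $\theta>1/2$. With ball relaxations, it converges strongly for $\theta<1/3$ and can fail for every $\theta>1/3$.

For instance, let $\theta=0.6$ and $K=10$ in the proof of Theorem 4.2. Then
$$\beta=W_0=\kappa\Big(\frac{0.6}{1-0.6^{10}}-0.6\Big)>0,\qquad w(1)-\beta>\frac34 .$$
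So ten balls in $\mathbb R^9$ suffice for the exact method to fail.

Equality in (1.4) occurs at $\theta=2\rho/(1+2\rho+\sqrt{1+8\rho})$. Table 1 evaluates the three thresholds.

TABLE 1. Critical values of $\theta$ for $\delta_1\le\delta_2=\delta$

| $\delta$ | Relaxed, general | Relaxed, output constraints only | Exact, output constraints only |
|---|---|---|---|
| 0.1 | 0.318 | 0.653 | 0.9 |
| 0.3 | 0.282 | 0.462 | 0.7 |
| 0.5 | $\sqrt5-2$ | $1/3$ | $1/2$ |
| 0.7 | 0.174 | 0.216 | 0.3 |
| 0.9 | 0.079 | 0.086 | 0.1 |

We have not decided convergence at the critical values themselves. Nor have we determined the threshold for the general relaxed version with $\delta_1>\delta_2$, for the exact version with $t\ge2$, or for the second algorithm of [20].
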